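# The Global Optimum of Sparse PCA over the Stiefel Manifold for Random Regular Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian proximal methods find stationary points of $\ell_1$-regularized PCA over the Stiefel manifold. We determine what a global solution achieves when there are many overlapping components. The population covariance is $I+VV^\top$, where $V\in\mathbb R^{d\times r}$ is uniformly random with nonzero entries $\pm s^{-1/2}$, exactly $s$ per column and $m$ per row. The overlap $m\ge2$ is fixed and $r,s\to\infty$. Each loading vector has $\ell_1$ budget $\kappa\sqrt s$. If $\log d=o(\log^2s)$, the optimal fraction of explained signal tends to $\min\{\kappa,1\}^2$, so orthogonality costs nothing. If $\log d/\log^2s\to\infty$, it tends to the squared value of an explicit linear program over power series in one variable. Given $V$, an explicit formula produces exactly orthonormal loadings that approach this value. We solve the program in closed form for $m\le4$ and asymptotically for large $m$. The $\ell_1$-penalized problem has a transition at the same scale.

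**Keywords:** Riemannian Optimization, Stiefel Manifold, Sparse PCA, Global Optimality, Phase Transition

## 1 Introduction

This paper studies two formulations of sparse PCA over the Stiefel manifold $\mathrm{St}(d,r)=\{X\in\mathbb R^{d\times r}: X^\top X=I_r\}$. Let $Z$ be the random data vector, and let $x_1,\dots,x_r$ be the columns of $X$.

- Constrained case:
$$\min_{X\in \mathrm{St}(d,r)}\ \mathbb E\|Z-XX^\top Z\|_2^2\quad\text{s.t.}\quad \|x_j\|_1\le\beta,\quad j=1,\dots,r.\tag{1}$$
- Penalized case:
$$\min_{X\in \mathrm{St}(d,r)}\ \mathbb E\|Z-XX^\top Z\|_2^2+\mu\|X\|_1.\tag{2}$$

Problem (1) is the block form of the method of Jolliffe et al. (2003). Problem (2) is the online sparse PCA problem for which Wang, Ma and Xue (2020) designed Riemannian stochastic proximal gradient methods. Their theory bounds the work needed to reach a stationary point. It leaves open how much variance a solution explains at a given $\ell_1$ norm, even when that solution is global.

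We consider data driven by $r$ sparse factors, each involving $s$ variables. If the supports are disjoint, the factors themselves form a point of the manifold. In applications a variable often belongs to several factors, say $m$ of them. The factors are then only nearly orthogonal, and any correction has to satisfy about $r^2/2$ equations exactly.

We compute the limiting optimal value of (1) for a random model of this kind. The answer depends on the dimension. Take $m=2$ and give each column the $\ell_1$ budget of a true factor. When $d$ is polynomial in $s$, the optimum explains asymptotically all of the signal. When $\log d/\log^2s\to\infty$, it explains the fraction $(3+2\sqrt2)/8\approx0.729$.

### 1.1 Related Works

The manifold proximal gradient method is due to Chen et al. (2020), and Wang et al. (2020) gave stochastic versions. Recent work treats oracle complexity (Xu et al., 2026) and support identification (Chen and Huang, 2026). These guarantees concern stationary points or local convergence.

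Globally, the $\ell_1$-constrained problem is NP-hard already for one component (Li and Xia, 2026). For several components with cardinality constraints, Asteris et al. (2015) impose disjoint supports, and Cory-Wright and Pauphilet (2022) derive semidefinite bounds. Del Pia and Zhou (2026) give an approximation scheme with overlapping supports that treats the number of components as fixed. The column-sparse estimation theory of Vu and Lei (2013) assumes that a sparse orthonormal basis exists. We know of no published result that gives the limiting value of (1) for a growing number of overlapping factors.

Our matrix ensemble is the one studied by Guruswami et al. (2021). Two earlier phenomena are close to ours. Bandeira et al. (2024) show that decomposing a positive semidefinite matrix into rank-one terms can be expensive in $\ell_1$. Nikolski (1999) shows that norm estimates in the Wiener algebra can be governed by points outside the visible spectrum.

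Several of our tools are borrowed. The positive definite kernel on trees goes back to Haagerup (1979). We transfer it to sparse graphs by cutting long paths, following Arora et al. (2006) and Charikar et al. (2009). The ratio of log-size to log-degree plays a similar role in O'Donnell and Schramm (2019). Completing a bounded polynomial to an isometry is standard in quantum signal processing (Gilyén et al., 2019), and our large-$m$ limit resembles the optimal success curve of quantum search (Zalka, 1999).

### 1.2 Our Contributions

The results on (1) and (2) are for the random regular model of Assumption 1, with $m$ fixed and $r,s\to\infty$.

(i) We determine the limiting global optimum of (1) on both sides of the scale $\log d\asymp\log^2s$ (Theorem 5). Above this scale the nonconvex problem reduces to a linear program with value $\Phi_m(\kappa)$. The upper bound covers all feasible matrices, whatever their supports and row norms.

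(ii) We show that global minimizers of (2) change behavior at the same scale (Theorem 7). With $\mu=\nu/\sqrt s$ and fixed $\nu\in(0,1)$, they explain all of the signal below the scale and lose a constant fraction above it.

(iii) We solve the linear program for $m\le4$ and find its limit for large $m$ (Theorem 8).

| Regime | Limiting explained fraction at $\beta=\kappa\sqrt s$ | Least $\kappa$ with limit $1$ |
|---|---|---|
| $\log d=o(\log^2s)$ | $\min\{\kappa,1\}^2$ | $1$ |
| $\log d/\log^2s\to\infty$ | $\Phi_m(\kappa)^2$ | $(m+1)/2$ for $m\le4$; $\ \exp(\pi^2\sqrt m/8+O(\log m))$ in general |

*Table 1: The global optimum of (1) under Assumption 1.*

**Organization.** Section 2 defines the model and the linear program. Section 3 gives the construction and the main theorems. Section 4 evaluates the linear program, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

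For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. We write $\langle\cdot,\cdot\rangle$ for the trace inner product. Logarithms are natural.

**Assumption 1 (Random regular factor model).** The integer $m\ge2$ is fixed, $r,s\to\infty$, and $d=rs/m$ is an integer. The matrix $B$ is uniform among the matrices in $\{0,\pm1\}^{d\times r}$ with $s$ nonzeros in each column and $m$ in each row. We set $V=B/\sqrt s$. Given $V$, the data satisfy $\mathbb E ZZ^\top=I+VV^\top$.

The columns of $V$ have Euclidean norm $1$ and $\ell_1$ norm $\sqrt s$. The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Hence $\|V\|^2\le m$.

**Definition 2.** The dimension is *moderate* if $\log d=o(\log^2s)$, and *high* if $\log d/\log^2s\to\infty$.

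**Definition 3.** For $X\in\mathrm{St}(d,r)$, the explained fraction and the two normalized costs are
$$\mathcal E(X)=\frac{\|V^\top X\|_F^2}{r},\qquad \kappa_1(X)=\frac{\|X\|_1}{r\sqrt s},\qquad \kappa_2(X)=\Big(\frac1{rs}\sum_j\|x_j\|_1^2\Big)^{1/2}.$$

We have $0\le\mathcal E\le1$ and $\kappa_1\le\kappa_2$. The expected loss in (1) and (2) equals $d-r\mathcal E(X)$. Thus (1) with $\beta=\kappa\sqrt s$ is equivalent to
$$\mathrm{OPT}(\kappa)=\max\{\mathcal E(X): X\in\mathrm{St}(d,r),\ \|x_j\|_1\le\kappa\sqrt s\ \text{ for all }j\}.$$

For a real power series $a(u)=\sum_{k\ge0}a_ku^k$, let $\|a\|_W=\sum_k|a_k|$. This norm is submultiplicative. Throughout the paper,
$$\lambda(u)=1+(m-1)u .$$

**Definition 4.** A power series $a$ with $\|a\|_W<\infty$ is *admissible* if $\lambda(u)a(u)^2\le1$ for all $u\in[-1,1]$. Define
$$\Phi_m(\kappa)=\max\{a_0: a\text{ admissible},\ \|a\|_W\le\kappa\},\qquad \kappa_m^*=\min\{\kappa:\Phi_m(\kappa)=1\}.\tag{3}$$

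Admissibility says that $|a(u)|\le\lambda(u)^{-1/2}$ wherever $\lambda(u)>0$. So (3) is an infinite linear program that involves only $m$ and $\kappa$.

## 3 Global Solutions over the Stiefel Manifold

### 3.1 The Main Framework

We first explain informally where (3) comes from. Let $W=(V^\top V-I)/(m-1)$. Its columns have $\ell_1$ norm at most $1$, and almost all of its eigenvalues are close to $0$. The columns of $Va(W)$ therefore have $\ell_1$ norm at most $\|a\|_W\sqrt s$, and their correlation with the true factors is about $a_0$.

The Gram matrix of $Va(W)$ is $\lambda(W)a(W)^2$. To reach the manifold we must add rows whose Gram matrix is $I-\lambda(W)a(W)^2$. If $a$ is an admissible polynomial, this costs only $O(1)$ per column in $\ell_1$, which is negligible against $\sqrt s$. Algorithm 1 carries this out.

> **Algorithm 1: Polynomial completion**
>
> 1. **Input:** $V$ and a nonzero admissible polynomial $a$.
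> 2. Find real polynomials $b_1,b_2$ with $1-\lambda a^2=(1+u)b_1^2+(1-u)b_2^2$.
> 3. Choose $2r$ distinct coordinate vectors of $\mathbb R^d$ as the columns of $P_1,P_2\in\mathbb R^{d\times r}$. Obtain $U$ from $V$ by setting the corresponding rows to zero.
> 4. Set $W=(U^\top U-I)/(m-1)$.
> 5. **Output:** $X=Ua(W)+P_1(I+W)^{1/2}b_1(W)+P_2(I-W)^{1/2}b_2(W)$.

Admissibility on all of $[-1,1]$ looks wasteful, since orthogonality only requires the inequality on the spectrum of $W$. Our main result is that in high dimension no feasible matrix, of any form, does asymptotically better.

### 3.2 The Constrained Problem

**Theorem 5.** Let Assumption 1 hold and fix $\kappa>0$.

(i) In moderate dimension, $\mathrm{OPT}(\kappa)\to\min\{\kappa,1\}^2$ in probability.

(ii) In high dimension, $\mathrm{OPT}(\kappa)\to\Phi_m(\kappa)^2$ in probability. For every $\epsilon>0$ there is a polynomial $a$, depending only on $m,\kappa,\epsilon$, for which the output of Algorithm 1 is feasible and has $\mathcal E(X)\ge\Phi_m(\kappa)^2-\epsilon$ with probability tending to one.

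Both limits remain the same under the weaker constraint $\kappa_2(X)\le\kappa$.

**Remark 6.** A unit vector with at most $\kappa^2s$ nonzeros has $\ell_1$ norm at most $\kappa\sqrt s$. The upper bounds therefore also apply to cardinality-constrained sparse PCA.

The limits also describe the solution of (1) computed from $n$ independent centered Gaussian samples, provided $n/(s\log d)\to\infty$. Let $\Gamma$ be the error of the sample covariance. Covariance concentration (Vershynin, 2018, Theorem 4.6.1) and a union bound over supports show that $x^\top\Gamma y\to0$ in probability, uniformly over $s$-sparse unit vectors. Sorting a feasible column by magnitude splits it into $s$-sparse blocks whose Euclidean norms sum to at most $1+\kappa$. Hence $\operatorname{tr}(X^\top\Gamma X)/r\to0$ in probability, uniformly over the feasible set.

### 3.3 The Penalized Problem

With $\mu=\nu/\sqrt s$, problem (2) maximizes $\mathcal E(X)-\nu\kappa_1(X)$.

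**Theorem 7.** Let Assumption 1 hold, fix $\nu>0$, and let $\widehat X$ be any global minimizer of (2) with $\mu=\nu/\sqrt s$.

(i) In moderate dimension, if $\nu<1$, then $\mathcal E(\widehat X)\to1$ and $\kappa_1(\widehat X)\to1$ in probability.

(ii) In high dimension, there is $c>0$ such that $\mathcal E(\widehat X)\le1-c$ with probability tending to one. Moreover, for every $\epsilon>0$ and every sufficiently small fixed $\nu$, with probability tending to one,
$$\mathcal E(\widehat X)\ge1-\epsilon\qquad\text{and}\qquad|\kappa_1(\widehat X)-\kappa_m^*|\le\epsilon .$$

In high dimension, a small penalty thus recovers almost all of the signal, but the $\ell_1$ norm of the solution is about $\kappa_m^*$ times that of the true factors.

## 4 The Value of the Linear Program

**Theorem 8.** The following statements hold for $m\ge2$.

(i) $\Phi_m(\kappa)=\kappa$ if and only if $\kappa\le m^{-1/2}$.

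(ii) We have $\kappa_m^*\ge(m+1)/2$ and
$$\Phi_m(\kappa)\le\min\Big\{\kappa,\ \min_{0\le u\le1}\frac{\kappa u+\lambda(u)^{-1/2}}{1+u}\Big\}.\tag{4}$$
For $m\in\{2,3,4\}$ both inequalities are equalities.

(iii) Uniformly over $\kappa\ge1$,
$$\Phi_m(\kappa)=\sin\Big(\min\Big\{\frac\pi2,\ \frac{4\log\kappa}{\pi\sqrt m}\Big\}\Big)+O\Big(\frac{\log m}{\sqrt m}\Big).$$
Also, $\kappa_m^*$ is finite and $\log\kappa_m^*=\frac{\pi^2}{8}\sqrt m+O(\log m)$.

(iv) For fixed $m$, $\Phi_m((1-t)\kappa_m^*)\ge1-O(t^2)$ as $t\downarrow0$.

By part (i) and the definition of $\kappa_m^*$, the two limits in Theorem 5 differ exactly when $m^{-1/2}<\kappa<\kappa_m^*$. This range always contains the true budget $\kappa=1$. For $m=2$ and $\kappa=1$, the inner minimum in (4) is attained at $u=1$, which gives $\Phi_2(1)^2=(3+2\sqrt2)/8$.

## 5 Conclusion

For the random regular factor model, we found the limiting global optimum of $\ell_1$-constrained sparse PCA over the Stiefel manifold. Exact orthogonality is asymptotically free when $\log d=o(\log^2s)$, and its cost is given by a linear program when $\log d/\log^2s\to\infty$. We have not determined the limit inside the window $\log d\asymp\log^2s$, or the exact optimal value of (2) at a fixed penalty in high dimension. Loadings of unequal magnitude and irregular overlaps also remain open.

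## References

S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2, 2006.

M. Asteris, D. Papailiopoulos, A. Kyrillidis, and A. Dimakis. Sparse PCA via bipartite matchings. In *NeurIPS*, 2015.

A. Bandeira, D. Mixon, and S. Steinerberger. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154, 2024.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *STOC*, 2009.

S. Chen and W. Huang. From manifold identification to Newton acceleration on intersections: Sparse Stiefel optimization. arXiv:2607.12877, 2026.

S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optimization*, 30(1), 2020.

R. Cory-Wright and J. Pauphilet. Sparse PCA with multiple components. arXiv:2209.14790, 2022.

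A. Del Pia and D. Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810, 2026.

A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019.

V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.

U. Haagerup. An example of a non nuclear C*-algebra, which has the metric approximation property. *Inventiones Mathematicae*, 50, 1979.

I. Jolliffe, N. Trendafilov, and M. Uddin. A modified principal component technique based on the LASSO. *J. Comput. Graph. Statist.*, 12(3), 2003.

L. Li and Y. Xia. The continuous relaxation of sparse PCA is NP-hard. arXiv:2607.09429, 2026.

B. D. McKay. Subgraphs of random graphs with specified degrees. *Congressus Numerantium*, 33, 1981.

N. Nikolski. In search of the invisible spectrum. *Annales de l'Institut Fourier*, 49(6), 1999.

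R. O'Donnell and T. Schramm. Sherali–Adams strikes back. In *CCC*, 2019.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

V. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6), 2013.

B. Wang, S. Ma, and L. Xue. Riemannian stochastic proximal gradient methods for nonsmooth optimization over the Stiefel manifold. arXiv:2005.01209, 2020.

M. Xu, B. Jiang, Y.-F. Liu, and A. M.-C. So. A stochastic Riemannian alternating descent ascent method for nonsmooth composite expectation optimization on Riemannian manifolds. arXiv:2609.04116, 2026.

C. Zalka. Grover's quantum searching algorithm is optimal. *Physical Review A*, 60, 1999.

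## Appendix A. Auxiliary Definitions and Lemmas

The proofs use two known results.

**Lemma 9 (Markov–Lukács; Szegő, 1975, Theorem 1.21.1).** A real polynomial of odd degree that is nonnegative on $[-1,1]$ equals $(1+u)b_1(u)^2+(1-u)b_2(u)^2$ for some real polynomials $b_1,b_2$.

**Lemma 10 (Matrix Bernstein; Tropp, 2012, Theorem 1.4).** Let $M_i$ be independent, centered, symmetric $r\times r$ matrices with $\|M_i\|\le b$ and $\|\sum_i\mathbb EM_i^2\|\le\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

We also use an elementary compactness fact. A sequence of power series with bounded norms has a subsequence that converges coefficientwise, and hence pointwise on $(-1,1)$. The norm of the limit is at most the lower limit of the norms. In particular, the maximum in (3) is attained. The admissible series form a convex set, so $\Phi_m$ is concave and nondecreasing. Since $0\le\Phi_m(\kappa)\le\min\{\kappa,1\}$, it is continuous.

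Let $\mathcal G$ be the bipartite graph that joins *variable* $i$ to *factor* $j$ when $B_{ij}\ne0$. The *sign* of a path is the product of the entries of $B$ along it.

**Definition 11.** In moderate dimension, $V$ is *typical* if $\|V^\top V-I\|\le s^{-1/3}$ and $\mathcal G$ has at most $s^2\sqrt r$ cycles of length four.

In high dimension, put $g=\lceil\sqrt{\log d}\,\rceil$, so that $g/\log s\to\infty$ and $g\log s=o(\log d)$. Then $V$ is *typical* if:

- (a) $\|V^\top V-I\|_F^2\le r/\sqrt s$;
- (b) $\mathcal G$ has at most $\sqrt d$ cycles of length at most $g$;
- (c) every subgraph with $N\le\sqrt d$ vertices has at most $(1+1/g)N$ edges.

**Lemma 12.** In both regimes, $V$ is typical with probability tending to one.

*Proof.* The graph $\mathcal G$ is uniform among graphs with the prescribed degrees. Given $\mathcal G$, the signs are independent and uniform.

We begin with a switching bound in the style of McKay (1981). Fix an edge set $F$ with $|F|\le dm/4$ and a pair $ij\notin F$. In a graph containing $F$ and $ij$, choose an edge $i'j'\notin F$ such that $ij'$ and $i'j$ are both absent. For large $r$ there are at least $dm-|F|-2ms\ge dm/2$ choices. Replace $ij,i'j'$ by $ij',i'j$. The new graph contains $F$, and it arises in at most $ms$ ways. So $ij$ is present with conditional probability at most $2s/d$, and by induction
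$$\mathbb P(F\subseteq\mathcal G)\le(2s/d)^{|F|}.$$
The expected number of cycles of length $2k\le dm/4$ is therefore at most $(dr)^k(2s/d)^{2k}=(4ms)^k$. Markov's inequality gives the bound on four-cycles. It also gives (b), since $(4ms)^g=d^{o(1)}$ in high dimension.

If (c) fails, some $N\le\sqrt d$ vertices span at least $f=N+\lfloor N/g\rfloor+1\le2N$ edges. For a given $N$, this has probability at most
$$\binom{2d}{N}\binom{N^2}{f}\Big(\frac{2s}d\Big)^f\le\Big(\frac{6d}N\Big)^N\Big(\frac{6sN}d\Big)^f\le\big(216\,s^2d^{-1/(2g)}\big)^N .$$
In high dimension the sum over $N\ge1$ tends to zero.

Averaging over signs gives $\mathbb E\|V^\top V-I\|_F^2=r(m-1)/s$, which yields (a). Finally, condition on $\mathcal G$ and let $V_i$ be the $i$-th row of $V$, written as a column. Then $V^\top V-I=\sum_i(V_iV_i^\top-\mathbb EV_iV_i^\top)$. Lemma 10 with $b=\sigma^2=m/s$ gives
$$\mathbb P(\|V^\top V-I\|>s^{-1/3})\le2r\exp\big(-s^{1/3}/(3m)\big),$$
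which tends to zero in moderate dimension. ∎

It now suffices to prove Theorems 5 and 7 along an arbitrary deterministic sequence of typical matrices. We work with such a sequence and take $s$ large.

## Appendix B. Necessary Lemmas for Proving Theorem 5

In this appendix the dimension is high. Let $S_0$ contain one variable from each cycle of length at most $g$. Then $|S_0|\le\sqrt d$, and $\mathcal G-S_0$ has girth greater than $g$.

Fix $\rho\in(0,1)$ and put
$$L=\Big\lceil\frac{3\log s}{\log(1/\rho)}\Big\rceil,\qquad n=2L+2,\qquad I_\rho=\Big[-\frac{\rho^2}{m-1},\ \rho^2\Big].$$
Thus $\rho^L\le s^{-3}$ and $L=o(g)$. In particular, two vertices of $\mathcal G-S_0$ are joined by at most one path of length at most $4L+2$.

For a subgraph $H$ of $\mathcal G-S_0$, define $R_u^H\in\mathbb R^{r\times r}$ as follows. Its diagonal entries are $1$. If distinct factors $j,j'$ are joined in $H$ by a path of length $2k\le2L$, the $(j,j')$ entry is $u^k$ times the sign of that path. All other entries are zero. Two distinct factors are *close in $H$* if their distance in $H$ is at most $4L+2$.

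The matrices $R_u^H$ will serve as dual certificates. They need not be positive semidefinite. We show that, after a few variables are deleted, they are almost nonnegative on any prescribed family of vectors with small total $\ell_1$ norm.

**Lemma 13.** Let $H\subseteq\mathcal G-S_0$ have at most $\sqrt d$ vertices. Then $H$ contains vertex-disjoint paths with $2n$ vertices each, called *threads*, such that every cycle of $H$ contains a whole thread.

*Proof.* Consider a subgraph of $H$ with $N\ge1$ vertices and minimum degree at least two. We claim that it has a path of $2n$ vertices of degree two.

If some component is a cycle, this follows from the girth. Otherwise, (c) gives $\sum(\deg-2)\le2N/g$. So at most $2N/g$ vertices have degree at least three, and their degrees sum to at most $6N/g$. The other vertices form at most $3N/g$ maximal paths. One of these has at least $(g-2)/3\ge2n$ vertices, which proves the claim.

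Now dismantle $H$. At each step, delete either a vertex of current degree at most one, or a path of $2n$ vertices of current degree two. The deleted paths are the threads. The first deletion that meets a given cycle must be a thread. All its vertices have degree two at that time, so the cycle contains all of it. ∎

**Lemma 14.** Let $F\subseteq\mathcal G-S_0$ be a forest, and let $-\rho/(m-1)\le\tau\le\rho$. For every $w\in\mathbb R^r$ supported on the factors of $F$,
$$w^\top R^F_\tau w\ge-3\rho^L\sum_{(j,j')\text{ close in }F}|w_j||w_{j'}| ,$$
where the sum is over ordered pairs.

*Proof.* Root each component that contains a factor at a factor. By changing the signs of the $w_j$, we may assume that all paths between factors have sign $+1$. For a non-root factor $j$, let $\pi(j)$ be its grandparent. Call two factors *siblings* if they are children of the same variable.

Choose vectors $\zeta_j$ as follows. Roots receive unit vectors. A group of $k\le m-1$ siblings receives vectors with Gram matrix $(1-\tau)(I+\tau\mathbf 1\mathbf 1^\top)$, which is positive semidefinite because $1+k\tau\ge0$. Vectors of different groups or roots are orthogonal.

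Set $\xi_j=\zeta_j$ at roots and $\xi_j=\tau\xi_{\pi(j)}+\zeta_j$ elsewhere. By induction on depth, the $\xi_j$ are unit vectors, and $\langle\xi_j,\xi_{j'}\rangle=\tau^k$ when $j$ and $j'$ are at distance $2k$.

Let $\xi'_j=\sum_{k=0}^L\tau^k\zeta_{\pi^k(j)}$, omitting ancestors that do not exist. Then $\|\xi_j'\|\le1$ and $\|\xi_j-\xi_j'\|\le\rho^L$. Compare the Gram matrix of the $\xi_j'$ with $R^F_\tau$:

- its diagonal entries are at most $1$;
- for distinct factors that are not close, both matrices have entry zero;
- for close factors, the entries differ by at most $3\rho^L$.

The claim follows because a Gram matrix is positive semidefinite. ∎

**Lemma 15.** Let $\omega_1,\dots,\omega_d\in\mathbb R^r$ be nonnegative vectors with $\|\omega_i\|_2\le s$ and $\sum_i\|\omega_i\|_1=O(d)$. There is a set $S_1\supseteq S_0$ of $o(d)$ variables such that
$$\sum_iw_i^\top R_u^{\mathcal G-S}w_i\ge-o(d),$$
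uniformly over all sets of variables $S\supseteq S_1$, all $u\in I_\rho$, and all vectors with $|w_i|\le\omega_i$ entrywise.

*Proof.* We treat one vector $\omega=\omega_i$ at a time and write $R=R_u^{\mathcal G-S}$. It suffices to show $w^\top Rw\ge-o(1)\|\omega\|_1$ uniformly, while adding few variables to $S_1$.

*Step 1: reduction to a small graph.* Every absolute row sum of $R$ is at most $\Lambda=(ms)^{L+1}$. If $\|\omega\|_1\ge s^3\Lambda$, then $|w^\top Rw|\le\Lambda s^2\le\|\omega\|_1/s$, and nothing more is needed.

Otherwise let $A=\{j:\omega_j\ge1/(s\Lambda)\}$, so that $|A|\le s^4\Lambda^2$. Setting $w$ to zero outside $A$ changes $w^\top Rw$ by at most $2\|\omega\|_1/s$. We may therefore assume that $w$ and $\omega$ are supported on $A$.

Let $H$ consist of $A$ and all paths of length at most $4L+2$ in $\mathcal G-S_0$ between points of $A$. Its number of vertices is at most $(4L+3)|A|^2=\exp(O(\log^2s))$, which is below $\sqrt d$. Fix threads of $H$ as in Lemma 13. Each thread contains $n$ variables.

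*Step 2: removing concentrations of weight.* For $k=1,\dots,n$, delete the $k$-th variable of every thread from $H$. This leaves a forest $F_k$. A path between close factors has at most $2L+1<n$ variables, so every such path in $H$ lies in some $F_k$.

Give factor $j$ the weight $\omega_j$. In each $F_k$ we can mark at most $\|\omega\|_1/s^2$ vertices so that every component of the unmarked vertices has weight at most $s^2$. To do so, root the forest, mark a deepest vertex whose subtree has weight above $s^2$, set that subtree aside, and repeat.

Put into $S_1$ every marked variable and all $s$ neighbors of every marked factor. Over all $i$, this adds at most $ns\sum_i\|\omega_i\|_1/s^2=o(d)$ variables. A path between distinct factors of $\mathcal G-S$ contains no marked vertex. Hence
$$\sum_{(j,j')\text{ close in }\mathcal G-S}\omega_j\omega_{j'}\le ns^2\|\omega\|_1.\tag{5}$$

*Step 3: averaging over forests.* Keep each variable of $H$ independently with probability $\rho$. If all variables of a thread were kept, delete its first variable as well. Finally delete $S$. The result is a random forest $F\subseteq\mathcal G-S$ that contains $A$.

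A path of $H-S$ with $k\le L$ variables survives with probability between $\rho^k-L\rho^n$ and $\rho^k$. So on $A\times A$, the matrices $R$ and $\mathbb E R^F_{u/\rho}$ differ only at pairs that are close in $\mathcal G-S$, and there by at most $L\rho^L$. Lemma 14 and (5) give
$$w^\top Rw\ge-(L+3)\rho^L\,ns^2\|\omega\|_1\ge-O\Big(\frac{\log^2s}{s}\Big)\|\omega\|_1 .\qquad∎$$

The next lemma extracts an admissible power series from an arbitrary sequence of points of the manifold.

**Lemma 16.** Let $X\in\mathrm{St}(d,r)$ be a sequence with $\mathcal E(X)\to e>0$, $\kappa_1(X)\to k_1<\infty$ and $\kappa_2(X)\to k_2\le\infty$. Then
$$\sqrt e\le\Phi_m\big(\min\{k_2,\ k_1/\sqrt e\}\big).$$

*Proof.* Fix $\rho\in(0,1)$ and $\delta>0$ with $\delta mk_1<e$. We pass to subsequences when needed.

*Step 1: aligning $X$ with the factors.* Obtain $Q$ from $V^\top X$ by setting to zero all entries of absolute value below $\delta$. Since $\|V^\top X\|_1\le m\|X\|_1/\sqrt s$,
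$$\mathcal E(X)-\delta m\kappa_1(X)\le\|Q\|_F^2/r\le\mathcal E(X).$$
We may assume that $\|Q\|_F^2/r\to e_\delta\in[e-\delta mk_1,\,e]$.

The rows and columns of $V^\top X$ have squared norm at most $m$. So each row and column of $Q$ has at most $m/\delta^2$ nonzeros and $\ell_1$ norm at most $m/\delta$. In particular, $\|Q\|\le m/\delta$. Define $Y=\sqrt r\,XQ^\top/\|Q\|_F$. Using $X^\top X=I$,
$$Y^\top Y=\frac{r\,QQ^\top}{\|Q\|_F^2},\qquad\|Y\|_F^2=r,\qquad\langle Y,V\rangle=\sqrt r\,\|Q\|_F.\tag{6}$$
Also $\|Y\|=O(1)$ and $\|Y\|_1=O(r\sqrt s)$.

*Step 2: choosing the deleted set.* Let $B_i$ and $Y_i$ be the rows of $B$ and $Y$, written as columns. The vectors $\omega_i=|B_i|+\sqrt{ms}\,|Y_i|$ satisfy the hypotheses of Lemma 15. Let $S_1$ be the resulting set.

Call $j$ a *center* of column $t$ if $Q_{jt}\ne0$. Whenever two centers of the same column are close in $\mathcal G-S_0$, add to $S_1$ one variable from the short path joining them. This adds at most $rm^2/\delta^4=o(d)$ variables. Call the enlarged set $S$, and let $R=R_u^{\mathcal G-S}$. From now on, distances are measured in $\mathcal G-S$.

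Distinct centers of a column are more than $4L+2$ apart. By (6),
$$\langle Y^\top Y,R\rangle=r.\tag{7}$$

*Step 3: the coefficients.* For $0\le k\le L$, define $N_k\in\mathbb R^{d\times r}$ as follows. If $i\notin S$ is at distance $2k+1$ from $j$, then $N_k(i,j)$ is the sign of the shortest path. All other entries are zero. Thus $N_0$ is $B$ with the rows in $S$ set to zero. Let
$$a_k=\frac{\langle Y,N_k\rangle}{r\sqrt s}.$$
Since $\|V-N_0/\sqrt s\|_F^2=r|S|/d=o(r)$, (6) gives $a_0\to\sqrt{e_\delta}$.

A variable is within distance $2L+1$ of at most one center of each column. Therefore
$$\sum_{k\le L}|a_k|\le\frac{\sum_t\|x_t\|_1\max_j|Q_{jt}|}{\sqrt{rs}\,\|Q\|_F}\le\min\Big\{\kappa_2(X),\ \frac{\sqrt r\,\kappa_1(X)}{\|Q\|_F}\Big\}.$$
The two bounds in the minimum follow from Cauchy–Schwarz and from $|Q_{jt}|\le1$, respectively. So we may assume that the coefficients converge to those of a series $a$ with
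$$a(0)=\sqrt{e_\delta},\qquad\|a\|_W\le\min\{k_2,\ k_1/\sqrt{e_\delta}\}.$$

*Step 4: admissibility.* Suppose $i\notin S$ is at distance $2k+1\le2L+1$ from $j$. By the girth, one neighbor of $i$ is at distance $2k$ from $j$, and the other $m-1$ are at distance $2k+2$, along paths through $i$. Hence
$$N_0R=\lambda(u)\sum_{k<L}u^kN_k+u^LN_L.\tag{8}$$

Fix $u\in I_\rho$, so that $0<\lambda(u)\le m$. Let $\gamma=\pm\sqrt{\lambda(u)}$, and let $w_i$ be the rows of $N_0-\gamma\sqrt s\,Y$. Then $|w_i|\le\omega_i$. By Lemma 15, (7), (8) and $rs=dm$,
$$-o(1)\le\frac1{rs}\sum_iw_i^\top Rw_i=\lambda(u)\Big(1-\frac{|S|}d\Big)-2\gamma\Big(\lambda(u)\sum_{k<L}a_ku^k+a_Lu^L\Big)+\gamma^2 .$$
Passing to the limit with both signs of $\gamma$ gives $2\lambda(u)^{3/2}|a(u)|\le2\lambda(u)$. That is, $\lambda a^2\le1$ on $I_\rho$.

Finally let $\delta\to0$ and $\rho\to1$, and take another coefficientwise limit. The limiting series has constant term $\sqrt e$ and norm at most $\min\{k_2,k_1/\sqrt e\}$. It satisfies $\lambda a^2\le1$ on $(-1/(m-1),1)$. The inequality extends to $u=1$ by continuity and is trivial where $\lambda\le0$. The series is therefore admissible. ∎

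## Appendix C. Proof of Theorem 5

### C.1 High dimension

*Upper bound.* Take any sequence with $\kappa_2(X)\le\kappa$. This includes all sequences feasible for (1). Lemma 16, applied to convergent subsequences, gives $\limsup\mathcal E(X)\le\Phi_m(\kappa)^2$.

*Lower bound.* Let $\eta\in(0,1)$. The truncations of an optimal series in (3) converge uniformly on $[-1,1]$. Multiplying a long truncation by $1-\eta$ gives an admissible polynomial $a$ with $\|a\|_W<\kappa$ and $a_0=(1-\eta)\Phi_m(\kappa)>0$. The polynomial $1-\lambda a^2$ has odd degree, so Lemma 9 supplies $b_1$ and $b_2$. Run Algorithm 1.

Suppose column $j$ of $U$ has $s_j$ nonzeros. Then column $j$ of $W$ has $\ell_1$ norm at most
$$\frac{(1-s_j/s)+(m-1)s_j/s}{m-1}\le1 .$$
So the spectrum of the symmetric matrix $W$ lies in $[-1,1]$, and every column of $c(W)$ has $\ell_1$ norm at most $\|c\|_W$ for every series $c$. Since $\|\sqrt{1\pm u}\|_W=2$,
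$$\|x_j\|_1\le\sqrt s\,\|a\|_W+2\|b_1\|_W+2\|b_2\|_W\le\kappa\sqrt s$$
for large $s$. The three terms of $X$ occupy disjoint sets of rows, so
$$X^\top X=\lambda(W)a(W)^2+(I+W)b_1(W)^2+(I-W)b_2(W)^2=I .$$

We have $\|V-U\|_F^2=2rm/s$, $\|V-U\|^2\le m$, and $V^\top V-U^\top U=(V-U)^\top(V-U)$. Together with (a), these give $\|W\|_F^2=o(r)$. Since $\lambda a$ is Lipschitz on $[-1,1]$,
$$\langle V,X\rangle=\operatorname{tr}\big(\lambda(W)a(W)\big)+\langle V-U,X\rangle=ra_0+o(r).$$
By Cauchy–Schwarz, $\mathcal E(X)\ge(\langle V,X\rangle/r)^2\to a_0^2$. As $\eta$ is arbitrary, part (ii) follows.

### C.2 Moderate dimension

*Upper bound.* Write $VV^\top=C+D$. Here $D$ contains the diagonal and the entries indexed by two variables with at least two common factors. The entries of $C$ are at most $1/s$ in absolute value, and
$$\|D\|_F^2\le(m/s)^2(d+2s^2\sqrt r)=o(r).$$
For $X\in\mathrm{St}(d,r)$, it follows that $\sum_j|x_j^\top Dx_j|\le\sqrt r\,\|D\|_F=o(r)$. Each column satisfies both $\|V^\top x_j\|_2^2\le\|x_j\|_1^2/s+|x_j^\top Dx_j|$ and $\|V^\top x_j\|_2^2\le1+s^{-1/3}$. Thus
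$$\mathcal E(X)\le\frac1r\sum_j\min\Big\{\frac{\|x_j\|_1^2}s,1\Big\}+o(1)\le\min\{\kappa_2(X)^2,\ \kappa_1(X),\ 1\}+o(1).\tag{9}$$

*Lower bound.* Choose $r$ variables so that each factor is adjacent to at most $2m^2$ of them. This can be done greedily. While fewer than $r$ variables are chosen, fewer than $r/(2m)$ factors have reached the cap, and these have fewer than $d/2$ neighbors. Since $r\le d/2$, another variable is available.

Let $P$ have the chosen coordinate vectors as columns. Obtain $U$ from $V$ by setting these rows to zero, and let $W=(U^\top U-I)/(m-1)$. Then $\|V-U\|^2\le2m^3/s$, so $\|W\|\le s^{-1/4}$. As in C.1, the columns of $W$ have $\ell_1$ norm at most $1$.

Fix $0<c<\min\{\kappa,1\}$, put $\eta=c^2(m-1)/(1-c^2)$, and define
$$X=cU+\sqrt{1-c^2}\,P\,(I-\eta W)^{1/2}.$$
Then $X^\top X=I$ and $\langle V,X\rangle/r\to c$.

Each column of $W^k$ has $\ell_1$ norm at most
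$$\min\{1,\sqrt r\,s^{-k/4}\}=\min\{1,s^{-(k-k_0)/4}\},\qquad k_0=\frac{2\log r}{\log s}=o(\log s).$$
For large $s$, each column of $(\eta W)^k$ therefore has $\ell_1$ norm at most $\max\{1,\eta\}^{k_0}=s^{o(1)}$, uniformly in $k$. The binomial series gives $\|x_j\|_1\le c\sqrt s+s^{o(1)}\le\kappa\sqrt s$. Hence $\liminf\mathrm{OPT}(\kappa)\ge c^2$. Letting $c\uparrow\min\{\kappa,1\}$ proves part (i). ∎

## Appendix D. Necessary Lemma for Proving Theorem 8

The following is a Bernstein inequality for a strip. Its proof is the classical interpolation argument (Boas, 1954) with a remainder term.

**Lemma 17.** Let $f$ be holomorphic with $|f|\le M$ on the strip $|\operatorname{Im}\zeta|<\pi/4$. Suppose that $f$ is real with $|f|\le1$ on $\mathbb R$, and that $f(0)=0$. Let $\sigma,\epsilon>0$ satisfy $M\le\epsilon\,(\pi\sigma/4)\sinh(\pi\sigma/4)$. Then
$$\arcsin\frac{f(x)}{1+\epsilon}\le\sigma x\qquad\text{for all }x\ge0 .$$

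*Proof.* Fix $x\in\mathbb R$, $0<b<\pi/4$, and a real $\varphi$ with $\cos\varphi\ne0$. Integrate
$$\frac{f(x+\zeta)}{\zeta^2\cos(\sigma\zeta+\varphi)}$$
around rectangles with horizontal sides on $\operatorname{Im}\zeta=\pm b$. Let the vertical sides tend to infinity along lines on which the cosine has modulus at least $1$, so that their contribution vanishes.

The residue at $0$ is $(f'(x)\cos\varphi+\sigma f(x)\sin\varphi)/\cos^2\varphi$. The absolute values of the other residues sum to at most
$$\sigma\sum_{k\in\mathbb Z}(\pi/2+k\pi-\varphi)^{-2}=\sigma/\cos^2\varphi .$$
On the horizontal sides the cosine has modulus at least $\sinh\sigma b$. Their contribution, divided by $2\pi$, is at most $M/(b\sinh\sigma b)$.

Multiplying by $\cos^2\varphi$ and letting $b\to\pi/4$ gives $|f'(x)\cos\varphi+\sigma f(x)\sin\varphi|\le\sigma(1+\epsilon)$. Taking the supremum over $\varphi$ gives $f'^2+\sigma^2f^2\le\sigma^2(1+\epsilon)^2$. So $\arcsin(f/(1+\epsilon))$ is $\sigma$-Lipschitz on $\mathbb R$. ∎

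## Appendix E. Proof of Theorem 8

*Part (i).* The conditions $a_0=\kappa$ and $\|a\|_W\le\kappa$ force $a\equiv\kappa$. This constant is admissible exactly when $m\kappa^2\le1$.

*Part (ii).* Let $\Psi(\kappa)$ be the right side of (4). If $a$ is feasible in (3), $a_0\ge0$ and $u\in[0,1]$, then
$$\lambda(u)^{-1/2}\ge a(u)\ge a_0-(\kappa-a_0)u .$$
Together with $a_0\le\kappa$, this proves (4).

The convex function $\lambda^{-1/2}$ has the tangent $1-(m-1)u/2$ at $0$. Hence $\Psi(\kappa)=1$ if and only if $\kappa\ge(m+1)/2$, which gives $\kappa_m^*\ge(m+1)/2$.

Now let $m\le4$ and $\kappa\le(m+1)/2$. Since $\Psi$ is concave and $\Psi(0)=0$, we have $\Psi(\kappa)\ge2\kappa/(m+1)$. Consider
$$a(u)=\Psi(\kappa)-(\kappa-\Psi(\kappa))u .$$
It has norm $\kappa$ and slope in $[-(m-1)/2,0]$. On $[0,1]$ we have $a\le\lambda^{-1/2}$ by the definition of $\Psi$. For $u<0$ with $\lambda(u)>0$, the same bound follows from the tangent. Moreover,
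$$a(u)\ge a(1)\ge\kappa\,\frac{3-m}{m+1}\ge-m^{-1/2}\ge-\lambda(u)^{-1/2}$$
for all $u\le1$ with $\lambda(u)>0$. So $a$ is admissible and $\Phi_m(\kappa)=\Psi(\kappa)$. Larger $\kappa$ follow by monotonicity.

*Part (iii), lower bound.* Let $T=\sqrt{m+1}$ and $h\ge0$, and set $\theta(z)=(4h/\pi)\operatorname{artanh}(z/T)$. For $|z|<T$ we have $|\operatorname{Im}\theta|\le h$, so $|\sin\theta|\le e^h$. By Cauchy's estimates, $\sin\theta(z)=\sum_kc_kz^{2k+1}$ with real coefficients $|c_k|\le e^hT^{-2k-1}$.

Put $a=\sum_kc_k\lambda^k$. Since $\|\lambda\|_W=m$,
$$\|a\|_W\le\frac{e^h}T\sum_{k\ge0}\Big(\frac m{m+1}\Big)^k=e^h\sqrt{m+1}.$$
Where $\lambda\ge0$, we have $\lambda a^2=\sin^2\theta(\sqrt\lambda)\le1$, so $a$ is admissible. Also $a_0=\sin\theta(1)$ and $\theta(1)\ge4h/(\pi T)$. For $\kappa\ge T$, choosing the best $h\in[0,\log(\kappa/T)]$ gives
$$\Phi_m(\kappa)\ge\sin\Big(\min\Big\{\frac\pi2,\ \frac{4\log(\kappa/T)}{\pi T}\Big\}\Big).$$
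In particular, $\kappa_m^*\le Te^{\pi^2T/8}$. For $1\le\kappa<T$, the required lower bound follows from $\Phi_m\ge0$.

*Part (iii), upper bound.* We may assume $m\ge4$. Let $a$ be optimal in (3), and define
$$F(z)=z\,a\Big(\frac{z^2-1}{m-1}\Big),\qquad T'=\sqrt{m-2}.\tag{10}$$
On the disk $|z|<T'$, the function $F$ is holomorphic and $|F|\le\kappa\sqrt m$. On the real diameter, $|F|\le1$ by admissibility. Also $F(0)=0$ and $F(1)=\Phi_m(\kappa)$.

The map $\tanh$ sends the strip of Lemma 17 onto the unit disk. Apply that lemma to $f(\zeta)=F(T'\tanh\zeta)$ with $M=\kappa\sqrt m$, $\epsilon=1/m$ and $\sigma=(4/\pi)\log(3\kappa m^{3/2})$. It gives
$$\arcsin\frac{\Phi_m(\kappa)}{1+1/m}\le\sigma\operatorname{artanh}\frac1{T'}=\frac{4\log\kappa+O(\log m)}{\pi\sqrt m}\,\big(1+O(1/m)\big).$$
This is the required upper bound on $\Phi_m$. At $\kappa=\kappa_m^*$ the left side is $\pi/2-O(m^{-1/2})$, so $\log\kappa_m^*\ge\pi^2\sqrt m/8-O(\log m)$.

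*Part (iv).* Let $a$ be optimal at $\kappa_m^*$, and define $F$ as in (10). For real $z$ near $1$, this function is smooth and at most $1$, and $F(1)=1$. Thus $F(1-t)=1-O(t^2)$. For $0<t<1$, set
$$\psi(u)=(1-t)^2u-\frac{1-(1-t)^2}{m-1},\qquad\tilde a=(1-t)\,a\circ\psi .$$
Then $\|\psi\|_W\le1$ and $\lambda\circ\psi=(1-t)^2\lambda$. So $\tilde a$ is admissible, $\|\tilde a\|_W\le(1-t)\kappa_m^*$, and $\tilde a(0)=F(1-t)$. ∎

## Appendix F. Proof of Theorem 7

Comparing $\widehat X$ with a matrix of coordinate vectors shows that $\kappa_1(\widehat X)$ is bounded. Let $(e,k)$ be any limit point of $(\mathcal E(\widehat X),\kappa_1(\widehat X))$ along typical matrices.

*Moderate dimension.* Theorem 5 with $\kappa=1$ gives $e-\nu k\ge1-\nu$, and (9) gives $e\le\min\{k,1\}$. Hence $(1-\nu)e\ge e-\nu k\ge1-\nu$. For $\nu<1$ this forces $e=k=1$.

*High dimension.* Theorem 5 and Lemma 16 give
$$e-\nu k\ge\Phi_m(\kappa)^2-\nu\kappa\quad\text{for all }\kappa>0,\qquad\sqrt e\le\Phi_m(k/\sqrt e)\quad\text{if }e>0.\tag{11}$$

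Suppose $e=1$. The second inequality gives $k\ge\kappa_m^*$. The first, with $\kappa=(1-t)\kappa_m^*$ and Theorem 8(iv), then gives $0\ge\nu t\kappa_m^*-O(t^2)$. This is false for small $t>0$. So no sequence of typical matrices has $\mathcal E(\widehat X)\to1$, which proves the first assertion.

Taking $\kappa=\kappa_m^*$ in (11) gives $e\ge1-\nu\kappa_m^*$ and $k\le\kappa_m^*$. As $\nu\to0$ we therefore have $e\to1$ and $\Phi_m(k/\sqrt e)\to1$, uniformly over limit points. Since $\Phi_m$ is nondecreasing and is below $1$ to the left of $\kappa_m^*$, it follows that $k\to\kappa_m^*$. This proves the second assertion. ∎
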